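# Simultaneous Impulses for Queues in Heavy Traffic: One Shut-Off per Switch Suffices When Starvation Is Allowed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the processors and links of a queueing network with finite buffers can be shut off, at a fixed cost per shut-off. Kushner and Ramachandran found that the heavy traffic limit involves 'multiple simultaneous impulses': ordered sequences of off/on actions at a single instant. We ask how long these sequences need to be. Consider any open single-class network of $K$ critically loaded stations, with arbitrary feedback, in which the controller may starve a station. Every sequence can be replaced by one with the same end state and losses, in which each switch is shut off at most once and all are reopened together. A cheapest sequence has at most $K$ shut-offs, and this bound is sharp. The limit problem thus reduces to an ordinary impulse control problem with an explicit jump map.

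For renewal arrivals and services with bounded mean residual lives, a nondegenerate limit covariance, and initial states away from the buffer limits, finitely many of the reduced sequences give a nearly optimal policy for the physical network. Every asymptotically optimal policy obeys the same bounds on its shut-offs, with probability tending to one.

If starvation is forbidden, one shut-off per switch suffices for all buffer sizes if and only if no switchable processor has two input links. Forbidding starvation can multiply the optimal limit cost by an arbitrarily large factor.

**Key Words:** queueing networks, heavy traffic, impulse control, simultaneous impulses, reflected Brownian motion, nearly optimal controls.

## 1. Introduction

We study on/off control of the open networks whose heavy traffic limit is the reflected Brownian motion of Harrison and Reiman [1], [2]. The control problem is due to Kushner and Ramachandran [3]. A processor can be stopped, or a link can be shut so that its traffic is lost, and each shut-off has a fixed cost. On the diffusion time scale the off periods shrink to points. A jump of the limit process is then an ordered list of actions, and its cost and feasibility depend on the whole list. The analysis in [3] is carried out for two stations in tandem. The length of the list is bounded there by a ratio of the value function to the smallest fixed cost, and the existence of nearly optimal policies with regular switching surfaces is assumed.

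How many actions are really needed at one instant? Suppose that a large amount is to be moved past a small buffer. One expects to have to switch a processor off and on many times, to keep that buffer within its limits. We show that this is never necessary if stations may run dry. Under critical loading, a buffer cannot rise at first order while its processor is on. Using this fact and a construction in reversed time, we replace any list by a *sweep*, in which switches are shut off one after another and then all reopened together. In the sweep, no buffer exceeds the larger of its initial and final levels. The buffer limits therefore constrain only the end points, and the order of the actions drops out of the limit problem. A jump is specified by an amount to discard on each link and a level to fill up to at each station.

In [3] the controller must open all inputs of an empty station. This rule was adopted to simplify the bookkeeping and was thought to cost little. It turns out to be the source of long lists, and it can be arbitrarily expensive even for two stations.

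Later work on controlled networks, such as [4] and [5], proves convergence of value functions for problems without fixed costs; [6] is a general reference. In impulse control theory, simultaneous impulses are commonly excluded [7], or absorbed by adding all compositions to the action set [8]. Neither device says which compositions are needed. On the deterministic side, [9] treats general constant-rate systems in a box with switching costs, where optimal schedules need not exist even in dimension two. The paper [10] plans the shutdown of a serial line so as to leave a desired end state. We know of no earlier form of the reduction proved here. Two standard ideas are borrowed: the extreme point argument for fixed charges [11], and the concavity argument for quasi-variational inequalities [12].

Section 2 gives the model. Section 3 contains the reduction, which uses only the first order rates. Section 4 solves the limit problem, and Section 5 carries the results to the physical network, with no hypothesis on switching surfaces. The limit theorems allow general routing, but not the state-dependent statistics allowed in [3]. The rule against starvation is treated in Section 6.

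## 2. The Model and the Assumptions

There are stations $1,\dots,K$, and $0$ denotes the exterior. Time is discrete. Each station has a service clock, and some have an external arrival clock. The clocks are independent renewal processes with positive integer intervals, whose laws depend on a parameter $\epsilon$. A ring of service clock $i$ proposes a move to $j\in\{0,\dots,K\}$ with probability $p_{ij}$, independently of everything else. A ring of arrival clock $j$ proposes a move from $0$ to $j$. As in [3], the clocks run whatever the state of the network. Moves from a station to itself have no effect.

**A2.1.** *The matrix $(p_{ij})_{i,j\ge1}$ has spectral radius less than one. For each clock, the reciprocal of the mean interval has the form $g+\sqrt\epsilon\,b+o(\sqrt\epsilon)$ with $g>0$, and the variance converges as $\epsilon\to0$.*

**A2.2.** *For the interval $\alpha$ of each clock, $E[\alpha-r\mid\alpha>r]$ is bounded in $r\ge0$ and $\epsilon$.*

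Write $g_{aj}$ and $g_{di}$ for the limit arrival and service rates. Set $\lambda_{0j}=g_{aj}$ (zero if there is no such clock), $\lambda_{ij}=g_{di}p_{ij}$ for $i\ge1$ and $j\ne i$, and $\lambda_{ii}=0$. Let $\mu_i=\sum_{j=0}^K\lambda_{ij}>0$.

**A2.3.** *(Heavy traffic.) $\sum_{i=0}^K\lambda_{ij}=\mu_j$ for $j=1,\dots,K$.*

The set of *links* is $\mathcal L=\{(i,j):i\ge0,\ j\ge1,\ \lambda_{ij}>0\}$. A *switch* is a link or a processor. All switches are on initially. At time $n$ the controller sets them for the next step, using the history $\mathcal F_n$ of rings and proposals and possibly an independent randomization. A move proposed from $i\ge1$ is *void* if processor $i$ is off or its buffer is empty at the start of the step. In any other move the customer leaves $i$, and is lost if it uses a link which is off.

We multiply time by $\epsilon$ and numbers of customers by $\sqrt\epsilon$. Times in the physical network are rounded to multiples of $\epsilon$. Let $X^\epsilon$ be the scaled buffer contents, $Z^\epsilon_e$ the scaled loss on link $e$, and $N^\epsilon_\alpha$ the number of shut-offs of switch $\alpha$. Put
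$$G=\prod_j[0,B_j],\qquad G^\circ=\prod_j[0,B_j),\qquad B_j>0.$$
A policy $\pi$ is *admissible* if $X^\epsilon$ stays in $G$. Its cost from the state $x$ is
$$V^\epsilon(\pi,x)=E\int_{[0,\infty)}e^{-\beta t}\Big[h(X^\epsilon)\,dt+\sum_\alpha k_\alpha\,dN^\epsilon_\alpha+\sum_e q_e\,dZ^\epsilon_e\Big].\tag{2.1}$$
Here $h\ge0$ is continuous and $\beta,k_\alpha,q_e>0$. Let $k_*=\min_\alpha k_\alpha$. We use the maximum norm, and $C$ denotes constants independent of $\epsilon$.

**The balance equation.** Let $A_{ij}(n)$ count the moves proposed from $i$ to $j\neq i$ up to step $n$, and define
$$\tilde A^\epsilon_{ij}(t)=\sqrt\epsilon\,[A_{ij}(t/\epsilon)-\lambda_{ij}t/\epsilon],\qquad W_j^\epsilon=\sum_i\tilde A^\epsilon_{ij}-\sum_l\tilde A^\epsilon_{jl}.$$
Let $I^\epsilon_{ij}$ be the scaled number of void moves from $i$ to $j\neq i$, with $I^\epsilon_{0j}=0$. The *idleness* of station $i$ is $I^\epsilon_i=\sum_{j\ne i}I^\epsilon_{ij}$. For an array $z$ indexed by links, write $\bar z_j=\sum_i z_{ij}$. By (A2.3),
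$$X_j^\epsilon=x_j+W_j^\epsilon+I_j^\epsilon-\sum_i I^\epsilon_{ij}-\bar Z^\epsilon_j.\tag{2.2}$$
For $i,j\ge1$ set $\hat p_{ij}=\lambda_{ij}/\mu_i$ and $D^\epsilon_{ij}=I^\epsilon_{ij}-\hat p_{ij}I^\epsilon_i$, and let $D^\epsilon_{0j}=0$. With $R=\mathrm{Id}-\hat p^{\,T}$,
$$X^\epsilon=x+W^\epsilon+RI^\epsilon-\bar Z^\epsilon-\bar D^\epsilon.\tag{2.3}$$
The spectral radius of $\hat p$ is less than one. Hence $R$ and its principal submatrices have nonnegative inverses. By the functional central limit theorem for renewal processes, $W^\epsilon$ converges weakly to a Brownian motion $W$ with constant drift.

**A2.4.** *The covariance matrix of $W$ is nonsingular.*

**Comment on the assumptions.** Condition (A2.2) covers uniformly bounded intervals and geometric intervals, and it implies uniform exponential tails. Condition (A2.4) holds if the limit service variances are positive.

**The Skorohod problem.** We use the following facts ([1]; [13, Chapter 7]). Let $R'=\mathrm{Id}-p'^{\,T}$, where $p'\ge0$ has zero diagonal and spectral radius less than one. Let the input $\psi$ be right continuous with left limits, and $\psi(0)\ge0$. There is a unique pair $(\xi,Y)$ such that $\xi=\psi+R'Y\ge0$, $Y$ is nondecreasing from $0$, and $\int\xi_j\,dY_j=0$ for each $j$. The pair is Lipschitz in $\psi$ for the supremum norm, with a constant independent of the time horizon. Also, $Y$ is the least nondecreasing function starting at $0$ for which $\psi+R'Y\ge0$. When $R'=R$, we call $\xi$ the *reflection* of $\psi$.

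In the next two lemmas, (A2.1) to (A2.3) hold, the policy is arbitrary, the buffer limits are ignored, and $\tau$ is a finite stopping time which may depend on $\epsilon$. Let $\omega(t)$ be the largest absolute change of any $\tilde A^\epsilon_{ij}$ or $D^\epsilon_{ij}$ between $\tau$ and a time in $[\tau,\tau+t]$.

**Lemma 2.1.** (a) *If $\gamma\ge C(t+\sqrt\epsilon)$, then $P\{\omega(t)>\gamma\mid\mathcal F_\tau\}\le Ce^{-\gamma^2/(Ct)}$. Also,*
$$E\sup_{s\le t}|D^\epsilon_{ij}(\tau+s)-D^\epsilon_{ij}(\tau)|^2\le4\sqrt\epsilon\,E[I_i^\epsilon(\tau+t)-I^\epsilon_i(\tau)]\le4t.\tag{2.4}$$

(b) *Up to an error which tends to zero uniformly in probability, $W^\epsilon(\tau+\cdot)-W^\epsilon(\tau)$ is a copy of $W^\epsilon$ independent of $\mathcal F_\tau$.*

**Proof.** (a) Whether a move from $i$ will be void is known before its destination is drawn. So $D^\epsilon_{ij}$ is a martingale. The square of each increment is at most $\sqrt\epsilon$ times the increment of $I^\epsilon_i$, and Doob's inequality gives (2.4).

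Consider a clock with rate $g^\epsilon$ and counting process $A(n)$. Let $m(n)$ be the conditional mean time from $n$ to the next ring, which is bounded by (A2.2). Then $A(n)-g^\epsilon n-g^\epsilon m(n)$ is a martingale with bounded increments. For service clock $i$, so is $A_{ij}-p_{ij}A$. Thus $\tilde A^\epsilon_{ij}$ is the sum of a martingale with increments $O(\sqrt\epsilon)$, a term $O(\sqrt\epsilon)$, and a drift of bounded rate. The maximal form of Azuma's inequality completes (a).

(b) Restart each clock at its first ring after $\tau$. Deleting the wait for that ring changes each count by at most the wait plus one, and the mean wait is bounded. Q.E.D.

A *setting* $u$ gives each switch the value $1$ (on) or $0$ (off). With $u_0=1$, put
$$\theta^u_j=\sum_{i\ge0}\lambda_{ij}u_{ij}u_i-\mu_ju_j,\qquad (R^uY)_j=Y_j-\sum_{i\ge1}\hat p_{ij}u_{ij}Y_i.$$

**Lemma 2.2.** *Hold the setting $u$ from time $\tau$ on. Let $(\xi,Y)$ solve the Skorohod problem with matrix $R^u$ and input $X^\epsilon(\tau)+\theta^us$, and put $t=\sqrt\epsilon\,s$. Up to errors of at most $C(\omega(t)+\sqrt\epsilon)$, we have $X^\epsilon(\tau+t)=\xi(s)$, and the loss on $(i,j)$ during $(\tau,\tau+t]$ is $(1-u_{ij})(\lambda_{ij}u_is-\hat p_{ij}Y_i(s))$. The last term is absent when $i=0$.*

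*If all switches are on, then $X^\epsilon(\tau+\cdot)$ minus the reflection of $X^\epsilon(\tau)+W^\epsilon(\tau+\cdot)-W^\epsilon(\tau)$ tends to zero in probability, uniformly on bounded intervals.*

**Proof.** Let $Y_i^\epsilon(s)=u_i[I^\epsilon_i(\tau+t)-I^\epsilon_i(\tau)]$. Up to $O(\omega(t))$, the scaled number of non-void moves on $(i,j)$ is $\lambda_{ij}u_is-\hat p_{ij}Y^\epsilon_i(s)$, and the number out of $j$ is $\mu_ju_js-Y^\epsilon_j(s)$. Hence
$$X^\epsilon(\tau+t)=X^\epsilon(\tau)+\theta^us+R^uY^\epsilon(s)+O(\omega(t)).$$
After a step at which $Y^\epsilon_j$ increases, $X^\epsilon_j\le K\sqrt\epsilon$. Replacing $X^\epsilon_j$ by zero at those times gives an exact solution of the Skorohod problem, with the input changed by at most $K\sqrt\epsilon$. The Lipschitz property proves the first assertion.

If all switches are on, then $\theta^u=0$, so the increment of $I^\epsilon$ is at most $C(\omega(t)+\sqrt\epsilon)$. This has bounded mean. By (2.4), the increment of $D^\epsilon$ in (2.3) tends to zero, and the second assertion follows in the same way. Q.E.D.

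## 3. A Normal Form for the Simultaneous Impulses

This section uses only (A2.3) and the fact that $\hat p$ has spectral radius less than one.

A *schedule* is a setting $u(s)$ which is piecewise constant on $[0,S)$, with finitely many pieces. All switches are on before $0$ and from $S$ on. Lemma 2.2 identifies the motion on the fast time scale $s$. It is the Lipschitz path $\xi\ge0$ for which, almost everywhere,
$$\dot\xi_j=f_j-\mu_jv_j,\qquad f_j=\sum_{i\ge0}\lambda_{ij}u_{ij}v_i,\qquad 0\le v_j\le u_j,\qquad v_j=u_j\ \text{ if }\ \xi_j>0.\tag{3.1}$$
Here $v_j$ is the working speed of station $j$, and $v_0=1$.

To see that (3.1) has a unique solution, set $\dot Y_j=\mu_j(u_j-v_j)$ on each piece. This gives the Skorohod problem of Lemma 2.2. Conversely, the solution of that problem has $\dot Y_j\le\mu_ju_j$. This follows from minimality, since the rates $\mu_ju_j$ keep the path nonnegative from any starting point.

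A *burst* is a schedule and an initial point $x$ whose path stays in $G$. It is the multiple simultaneous impulse of [3], with starvation allowed. Let $y=\xi(S)$, and let $\nu_\alpha$ be the number of shut-offs of switch $\alpha$. The losses and the idleness are
$$z_{ij}=\int_0^S\lambda_{ij}(1-u_{ij})v_i\,ds,\qquad I_j=\int_0^S\mu_j(1-v_j)\,ds.$$
The cost of the burst is $k\cdot\nu+q\cdot z$. A *sweep* is a burst in which each switch is either never off, or off exactly on a final interval $[s_\alpha,S)$.

By (A2.3),
$$0\le f_j\le\mu_j.\tag{3.2}$$
Every burst satisfies
$$y=x-\bar z+RI,\qquad z_e=0\ \text{ if }\ \nu_e=0,\qquad I_jy_j=0\ \text{ if }\ \nu_j=0.\tag{3.3}$$
The first relation is the integral of (3.1), and the second is clear. For the third, suppose that processor $j$ is never off. Then $\xi_j$ is nonincreasing, by (3.2). If $I_j>0$, it has reached zero, and so it ends there.

The main result is that (3.3) is the only restriction.

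**Theorem 3.1.** *Let $x,y\in G$, $z\ge0$ and $I\ge0$ satisfy $y=x-\bar z+RI$. Then there is a sweep from $x$ to $y$ with losses $z$ and idleness $I$. It shuts off exactly the links with $z_e>0$ and the processors with $I_jy_j>0$, and*
$$0\le\xi_j(s)\le\max(x_j,y_j)\quad\text{for all } j \text{ and } s.\tag{3.4}$$
*It can be computed by solving at most $|\mathcal L|+2K$ linear systems of order at most $K$.*

*In particular, any burst can be replaced by a sweep which has the same end points and losses and uses no new switch.*

**Proof.** We start from $y$ and run time backwards, treating $z$ and $I$ as budgets to be spent. At reversed time $r$, let $\eta(r)$ be the state and let $z(r),I(r)$ be the unspent budgets. A link $e$ is off if $z_e(r)>0$, and is on otherwise. Station $j$ is

- *stopped*, with $u_j=v_j=0$, if $I_j(r)>0$ and $\eta_j(r)>0$;
- *starved*, with $u_j=1$ and $\mu_jv_j=f_j$, if $I_j(r)>0$ and $\eta_j(r)=0$;
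- *busy*, with $u_j=v_j=1$, if $I_j(r)=0$.

Let $H$ be the set of starved stations. The equations for $(\mu_jv_j)_{j\in H}$ are linear, and their matrix is the principal submatrix $R^u_{HH}$. They have a unique solution, which is the limit of successive substitution started at zero. By (A2.3) every iterate has $0\le v_j\le1$, and so does the solution.

Now move at the rates
$$\eta_j'=\mu_jv_j-f_j,\qquad z_{ij}'=-\lambda_{ij}(1-u_{ij})v_i,\qquad I_j'=-\mu_j(1-v_j).\tag{3.5}$$
A stage ends when a positive budget, or the level of a stopped station, reaches zero. The rates are then recomputed. We finish when all budgets are zero.

A budget which is zero stays zero. The level of a station is nonincreasing while it is stopped, zero while it is starved, and, by (3.2), nondecreasing while it is busy. Thus a link can only change from off to on, and a station can only move forward in the list (stopped, starved, busy). There are at most $|\mathcal L|+2K$ changes. Differentiation and (A2.3) show that
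$$\eta(r)=x-\bar z(r)+RI(r)\tag{3.6}$$
throughout.

We claim that a stage in which some budget is positive has finite length. If not, all the budgets have derivative zero in that stage. By (3.5), $v_j=1$ for all $j$, and then no link is off. Hence $z(r)=0$, no station is stopped, and $I(r)$ vanishes outside $H$. The rows $H$ of (3.6) read $0=x_H+R_{HH}I_H(r)$. Thus $I_H(r)=-R_{HH}^{-1}x_H\le0$, so no budget is positive. This contradiction proves the claim.

The construction therefore finishes at a finite time $S$, and $\eta(S)=x$ by (3.6). The path $\xi(s)=\eta(S-s)$ solves (3.1) for the reversed schedule, with losses $z$ and idleness $I$. Each switch is off on a final interval, which is nonempty exactly in the stated cases. Each $\eta_j$ is first nonincreasing and then nondecreasing, which gives (3.4). The last assertion follows from (3.3). Q.E.D.

**Example.** Add a third station after the network of [3], with $\lambda_{01}=\lambda_{12}=\lambda_{02}=1$ and $\lambda_{23}=\lambda_{30}=2$. Let $B_2=1$ and $x_2=1/2$. We wish to lower buffer 3 by a large amount $\Delta\le x_3$, leave the other buffers unchanged, and lose customers only on link $(0,2)$. That link is off for a time $\Delta$. To keep station 2 from starving, we would have to stop it at least $\Delta/2$ times. The sweep lets buffer 2 empty, runs the station at half speed, and stops it once, for the last half unit of time.

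**Actions and the jump map.** An *action* is a pair $a=(z,w)\in\mathbb R_+^{\mathcal L}\times G$. It discards $z_e$ on link $e$, and keeps buffer $j$ from ending below $w_j$. Define $\Gamma(x,a)$ to be the point $y$ such that, for some $I\ge0$,
$$y=x-\bar z+RI\ge w,\qquad I_j(y_j-w_j)=0\quad\text{for all }j.\tag{3.7}$$
This is the Skorohod problem for an input with the single jump $x-\bar z-w$. So $\Gamma$ is well defined, and is Lipschitz in $(x,a)$. If $I_j=0$ then $y_j\le x_j$, and otherwise $y_j=w_j$. Hence $\Gamma(x,a)\in G$ for $x\in G$. Set
$$c(a)=q\cdot z+\sum_{e:\,z_e>0}k_e+\sum_{j:\,w_j>0}k_j.\tag{3.8}$$
Neither the action set nor $c$ depends on $x$, and the sublevel sets of $c$ are compact.

Call a vector $\nu$ of counts *wasteful* if some $\nu_\alpha\ge2$, or if $\sum_\alpha\nu_\alpha>K$.

**Theorem 3.2.** (a) *For each $x\in G$ and action $a$, there is a sweep from $x$ to $\Gamma(x,a)$ which satisfies (3.4), costs at most $c(a)$, and uses only switches at which $a$ is nonzero.*

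(b) *Let $x,y\in G$, $z,I\ge0$ and the counts $\nu$ satisfy (3.3). There is an action $a$ with at most $K$ nonzero components such that $\Gamma(x,a)=y$ and*
$$c(a)\le k\cdot\nu+q\cdot z-k_*1_{\{\nu\text{ wasteful}\}}.$$

(c) *For all $x,y\in G$ there is a cheapest burst from $x$ to $y$. Its cost is $\min\{c(a):\Gamma(x,a)=y\}$, which does not depend on the buffer sizes. No cheapest burst is wasteful, and one of them is a sweep satisfying (3.4). For almost every $(x,y)$, every cheapest burst has exactly $K$ shut-offs.*

**Proof.** (a) Apply Theorem 3.1 to (3.7), where $I_jy_j>0$ implies $w_j>0$.

(b) Minimize $q\cdot z'$ over the pairs $(z',I')\ge0$ which vanish wherever $(z,I)$ does and satisfy $-\bar z'+RI'=y-x$. This linear program is feasible and bounded below, and it has $K$ equations. So it has a minimizer with at most $K$ positive components.

Let $w_j=y_j$ if $I'_j>0$, and $w_j=0$ otherwise. Then $a=(z',w)$ satisfies (3.7), and $q\cdot z'\le q\cdot z$. By (3.3), $a$ is nonzero only at switches with $\nu_\alpha\ge1$. It pays for at most $K$ of them, once each. If $\nu$ is wasteful, at least one fixed charge is saved.

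(c) Every $y$ can be reached: take $w=y$, $I=\gamma R^{-1}\mathbf 1$ and $\bar z=\gamma\mathbf 1+x-y$, with $\gamma$ large. The minimum is attained by compactness. It involves only actions with $w\le y$, so the buffer sizes play no part. Parts (a) and (b) now give all but the last assertion.

If all $y_j>0$, then by (3.3) a burst with fewer than $K$ shut-offs has fewer than $K$ nonzero components in $(z,I)$. This confines $y-x$ to a finite union of hyperplanes. Q.E.D.

## 4. The Limit Control Problem

Assume (A2.1) to (A2.4). Let $W$ be a Brownian motion with the limit drift and covariance, relative to some filtration. A policy consists of stopping times $\tau_1\le\tau_2\le\cdots$ tending to infinity and, at each finite $\tau_n$, a burst from the current state, chosen with the information then available. Between these times, $X$ is the reflection of its starting point plus the increment of $W$. It must stay in $G$. Thus
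$$X=x+W+R(Y+I)-\bar Z,\tag{4.1}$$
where $Y$ is the continuous reflection term and $I,Z$ are summed over the bursts. The cost is the expected discounted holding cost plus the expected discounted cost of the bursts.

Let $X^x$ be the reflection of $x+W$. Let $\zeta^x$ be its first exit time from $G^\circ$, and put $\phi(x)=Ee^{-\beta\zeta^x}$.

**Lemma 4.1.** *Let $x\in G$. With probability one, $\zeta^x$ is finite and equals $\inf\{t:X^x(t)\notin G\}$, and $\zeta^{x'}\to\zeta^x$ as $x'\to x$. The function $\phi$ is continuous and positive on $G$, and $\phi(0)<1$.*

**Proof.** The column sums of $R$ are nonnegative. So the increments of $\sum_jX^x_j$ dominate those of $\sum_jW_j$, and one of the unit time increments of the latter exceeds $\sum_jB_j$. Hence $\zeta^x<\infty$.

Suppose that $x_j=B_j$. Until $X^x_j$ reaches zero, the other coordinates solve a Skorohod problem of their own. Comparing it with the problem with constant input gives
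$$X_j^x(t)-B_j\ge W_j(t)-C\max_{i\ne j}\sup_{s\le t}|W_i(s)|.$$
By scaling and (A2.4), the probability that the right side is positive has a positive limit as $t\to0$. By Blumenthal's zero-one law, $X^x$ leaves $G$ immediately. The strong Markov property now shows that the two exit times agree for every $x$. The other assertions follow, since $X^{x'}\to X^x$ uniformly and $\zeta^0>0$. Q.E.D.

For continuous $f\ge0$ on $G$, define
$$Mf(x)=\min_a\,[\max(c(a),k_*)+f(\Gamma(x,a))],$$
$$\mathcal Tf(x)=\inf_{\tau\le\zeta^x}E\Big[\int_0^\tau e^{-\beta t}h(X^x(t))\,dt+e^{-\beta\tau}Mf(X^x(\tau))\Big].$$
The maximum with $k_*$ affects only the null action.

**Theorem 4.1.** *Assume (A2.1) to (A2.4). The equation $V=\mathcal TV$ has a unique nonnegative continuous solution on $G$, and this solution is the optimal cost of the limit problem. It is optimal to act whenever $V(X)=MV(X)$, using an action which attains $MV(X)$. There is an optimal policy in which each jump is one sweep with at most $K$ shut-offs.*

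**Proof.** (a) The function $Mf$ is continuous, since $\Gamma$ is Lipschitz. By Lemma 4.1, the bracket in the definition of $\mathcal Tf$, evaluated at $t\wedge\zeta^x$, is almost surely continuous at each given $x$, uniformly in $t$. So $\mathcal Tf$ is continuous. The map $\mathcal T$ is monotone and concave, and it does not increase distances in the supremum norm.

We follow [12]. Let $a_0$ be an action with $w=0$ and $\bar z=B$. Then $\Gamma(x,a_0)=0$ for all $x$. Put $\bar f=\|h\|/\beta+m\phi$. Since $\phi(0)<1$, using $a_0$ at time $\zeta^x$ shows that $\mathcal T\bar f\le\bar f$ for all large $m$. Also $\mathcal T0\ge k_*\phi\ge\chi\bar f$ for some $\chi\in(0,1)$.

If $\mathcal T^n0\ge(1-\gamma)\mathcal T^n\bar f$ with $\gamma\in[0,1]$, concavity gives
$$\mathcal T^{n+1}0\ge(1-\gamma)\mathcal T^{n+1}\bar f+\gamma\chi\bar f\ge[1-\gamma(1-\chi)]\,\mathcal T^{n+1}\bar f.$$
So the increasing sequence $\mathcal T^n0$ and the decreasing sequence $\mathcal T^n\bar f$ converge uniformly to a common fixed point $V$. Any other nonnegative continuous fixed point lies below $\bar f$ for large $m$, and hence equals $V$.

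(b) Since $V\le MV$, Theorem 3.2(b) shows that (3.3) implies
$$k\cdot\nu+q\cdot z+V(y)-V(x)\ge k_*1_{\{\nu\text{ wasteful}\}}.\tag{4.2}$$
Next, $V$ is the continuous value of a stopping problem with bounded continuous data, for a continuous strong Markov process. By the standard theorem on such problems [14, Chapter I, Section 2], the process
$$\int_0^{t}e^{-\beta s}h(X^x(s))\,ds+e^{-\beta t}V(X^x(t))\tag{4.3}$$
is a submartingale up to $\zeta^x$, and a martingale up to the first entry into $\{V=MV\}$. These are properties of the transition laws. They therefore hold for every filtration in which $W$ is a Brownian motion, and for random initial points. Note that $V=MV$ on $G\setminus G^\circ$.

By Lemma 4.1, any policy must act no later than the exit of the free motion from $G^\circ$. Use (4.3) between bursts and (4.2) at bursts, and add. This shows that its cost is at least $V(x)$.

For the stated feedback rule, take a Borel selection of the minimizer. The minimizer is nonzero on $\{V=MV\}$. Charging $c(a)$ for each action, we have equality at every step. Hence $k_*\sum_nEe^{-\beta\tau_n}\le V(x)$, so $\tau_n\to\infty$, and the total charge is $V(x)$. Realize the actions by Theorem 3.2(a). If several occur at one instant, their concatenation is a burst, which can be replaced using Theorem 3.2(c). Q.E.D.

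## 5. Weak Convergence and Nearly Optimal Policies

Assume (A2.1) to (A2.4) throughout this section. Physical initial states lie in $\sqrt\epsilon\,\mathbb Z^K$. Write $\Phi(t)=e^{-\beta t}V(X^\epsilon(t))$.

**Lemma 5.1.** *Take admissible policies and stopping times $\rho\le\tau\le T$, where $T$ is fixed and the rest may depend on $\epsilon$. Suppose that all switches are on during $[\rho,\tau)$, and put*
$$\Delta^\epsilon=E\Big[\int_\rho^\tau e^{-\beta t}h(X^\epsilon(t))\,dt+\Phi(\tau)-\Phi(\rho)\Big].$$
*Then $\liminf\Delta^\epsilon\ge0$. If also $(MV-V)(X^\epsilon(t))\ge\eta$ on $[\rho,\tau)$ for a fixed $\eta>0$, then $\Delta^\epsilon\to0$.*

**Proof.** Take a subsequence along which
$$\big(\rho,\ X^\epsilon(\rho),\ \tau-\rho,\ W^\epsilon(\rho+\cdot)-W^\epsilon(\rho)\big)\Rightarrow(\rho_*,x_*,\vartheta,W).$$
By Lemma 2.2, the continuation of $X^\epsilon$ from $\rho$ with all switches on converges jointly to the reflection $X$ of $x_*+W$. By Lemma 2.1(b), applied at $\rho+t$, the increments of $W$ after $t$ are independent of $(\rho_*,x_*,\vartheta\wedge t,W(\cdot\wedge t))$. So $W$ is a Brownian motion, and $\vartheta$ a stopping time, for the right continuous filtration which these variables generate.

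The path $X$ stays in $G$ up to $\vartheta$. By Lemma 4.1, $\vartheta$ is at most its exit time from $G^\circ$. Under the additional hypothesis, $\vartheta$ is at most its entry time into $\{V=MV\}$. The variables in $\Delta^\epsilon$ are bounded, so optional sampling in (4.3) gives both assertions. Q.E.D.

The next theorem shows that the bounds of Section 3 are forced on good physical policies. Fix $T_0<\infty$ and any $\delta_\epsilon\to0$. For a policy $\pi^\epsilon$, let $p^\epsilon$ be the probability that some subinterval of $[0,T_0]$ of length $\delta_\epsilon$ contains two shut-offs of one switch, or more than $K$ shut-offs in all.

**Theorem 5.1.** *If the policies $\pi^\epsilon$ are admissible and $x^\epsilon\to x\in G$, then*
$$\liminf_{\epsilon\to0}\,[V^\epsilon(\pi^\epsilon,x^\epsilon)-k_*e^{-\beta T_0}p^\epsilon]\ge V(x).\tag{5.1}$$

**Proof.** We may suppose that the costs are bounded and, by enlarging it, that $\delta_\epsilon$ is a positive multiple of $\epsilon$. Fix $T>T_0$.

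(a) *The off periods are short.* The means of $N^\epsilon(T)$ and $Z^\epsilon(T)$ are bounded. By (2.3), (2.4) and the invertibility of $R$, so is the mean of $I^\epsilon(T)$. Then (2.4) shows that $D^\epsilon\to0$ on $[0,T]$. While a switch is off, every move proposed through it is void or lost. Hence each off interval in $[0,T]$ has length at most
$$C\sqrt\epsilon\,\big(|I^\epsilon(T)|+|Z^\epsilon(T)|+\sup_{t\le T}|\tilde A^\epsilon(t)|\big).$$

Put $\rho_0=0$. Let $\tau_n$ be the first shut-off time at or after $\rho_{n-1}$. Let $\rho_n$ be the first $t>\tau_n$ such that all switches were on during $[t-2\delta_\epsilon,t)$. Truncate these times at $T$, and call $[\tau_n,\rho_n)$ the $n$th *episode*. Shut-offs before $T$ which are within $\delta_\epsilon$ of each other belong to the same episode. The number of shut-offs is tight, so $\rho_n-\tau_n\to0$ in probability. Also $P\{\rho_m<T\}\le C_T/m$.

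(b) *Limits of episodes satisfy (3.3).* Fix $n$. Let $x_n=X^\epsilon(\tau_n)$ and $y_n=X^\epsilon(\rho_n)$. Let $z_n,I_n,\nu_n$ be the losses, idleness and counts in the episode. These variables are tight. The oscillations of $W^\epsilon$ and $D^\epsilon$ over the episode tend to zero. So every weak limit satisfies the first relation in (3.3), by (2.3), and it clearly satisfies the second.

Suppose that processor $j$ is not shut off in the episode, but that $I^\epsilon_j$ increases. Let $s\le\rho_n$ be the last time at which it does so. Then $X^\epsilon_j(s)\le K\sqrt\epsilon$, and (2.2) gives
$$X^\epsilon_j(\rho_n)\le K\sqrt\epsilon+W^\epsilon_j(\rho_n)-W_j^\epsilon(s).$$
This yields the third relation. By (4.2), the negative part of
$$k\cdot\nu_n+q\cdot z_n+V(y_n)-V(x_n)-k_*1_{\{\nu_n\text{ wasteful}\}}$$
tends to zero in probability. It is also bounded.

(c) Apply Lemma 5.1 on $[\rho_{n-1},\tau_n)$ and part (b) on $[\tau_n,\rho_n)$, for $n\le m$. The variation of the discount factor over an episode tends to zero. Adding, we get
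$$V^\epsilon(\pi^\epsilon,x^\epsilon)\ge V(x)-E\Phi(\rho_m)+k_*e^{-\beta T_0}\sum_{n\le m}P\{\tau_n\le T_0,\ \nu_n\text{ wasteful}\}-o(1).$$
The sum is at least $p^\epsilon-C_T/m$, and $E\Phi(\rho_m)\le\|V\|(e^{-\beta T}+C_T/m)$. Let $\epsilon\to0$, then $m\to\infty$, and then $T\to\infty$. Q.E.D.

**Adapting sweeps to the physical network.** To *execute* a schedule from time $\tau$ is to use the setting $u(s)$ at time $\tau+\sqrt\epsilon\,s$.

**Theorem 5.2.** *Let $F\subset G^\circ$ be compact and let $\delta>0$. There are a closed set $\Lambda\subset G$ and finitely many sweeps, each with at most $K$ shut-offs and all independent of $\epsilon$, with the following property. The policy $\pi^\epsilon_\delta$ keeps all switches on until the state is in $\Lambda$, executes one of the sweeps, and repeats, apart from an emergency rule whose probability per execution is exponentially small in $\epsilon^{-1/2}$. For small $\epsilon$ it is admissible from $F$, and*
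$$\limsup_{\epsilon\to0}\ \sup_{x\in F}\,[V^\epsilon(\pi_\delta^\epsilon,x)-V(x)]\le\delta.\tag{5.2}$$
*Consequently $\inf_\pi V^\epsilon(\pi,x)\to V(x)$ uniformly on $F$, and $p^\epsilon\to0$ for every asymptotically optimal sequence of policies started in $F$.*

**Proof.** (a) *The sweeps.* Take $0<\eta<k_*/2$, and set
$$\kappa=1-2\eta/k_*,\qquad\Lambda=\{x\in G:MV(x)-V(x)\le\eta\}.$$
The closure of $G\setminus\Lambda$ lies in $G^\circ$. Enlarge $F$, within $G^\circ$, to contain a relative neighborhood of this closure.

At a point $x\in\Lambda$, an action $a$ attaining $MV(x)$ satisfies
$$V(x)-V(\Gamma(x,a))\ge\max(c(a),k_*)-\eta\ge\kappa c(a)+\eta.$$
Repeat such actions as long as the state is in $\Lambda$. Since $V$ is bounded, we reach a point $y\notin\Lambda$ after finitely many. By Theorem 3.2, there is one sweep from $x$ to $y$ which has at most $K$ shut-offs, satisfies (3.4), and has a cost $c_x$ with
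$$\kappa c_x+\eta\le V(x)-V(y).\tag{5.3}$$
If $x\in F\cap\Lambda$, both end points are in $G^\circ$. By (3.4), the whole path is then bounded away from the buffer limits.

Choose $r_x>0$ so that $y$ is at distance more than $2r_x$ from $\Lambda$. Say that an execution of this sweep on $[\tau,\rho]$ *succeeds* if

- no buffer comes within $2K$ customers of its limit;
- $|X^\epsilon(\rho)-y|\le r_x$;
- $\kappa$ times its undiscounted switching and loss cost is at most $V(X^\epsilon(\tau))-V(X^\epsilon(\rho))$.

Apply Lemma 2.2 on each piece of the schedule. The physical path and losses differ from those of the sweep by at most $C(|X^\epsilon(\tau)-x|+\omega(\sqrt\epsilon S)+\sqrt\epsilon)$. By Lemma 2.1(a) and (5.3), there is a neighborhood $U_x$ of $x$ from which the conditional probability of failure is at most $C\exp(-1/(C\sqrt\epsilon))$.

Cover $F\cap\Lambda$ by finitely many $U_x$. In $\Lambda$, the policy executes the sweep attached to the first of them which contains the state. The emergency rule is to shut all links off forever as soon as an execution fails. At most $K$ customers enter a buffer in one step, so for small $\epsilon$ no buffer ever fills.

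(b) *The number of executions.* Let the $n$th execution occupy $[\tau_n,\rho_n]$, with $\rho_0=0$. If it fails, set $\rho_n$ and all later times equal to infinity. After a success, the state is at distance at least $\min r_x>0$ from $\Lambda$. By Lemmas 2.1(a) and 2.2, there is $t_0>0$ such that the next execution is more than $t_0$ away with conditional probability at least $1/2$. Hence
$$Ee^{-\beta\tau_n}\le\varrho^{\,n-1},\qquad\varrho=(1+e^{-\beta t_0})/2<1.$$
A failure and its aftermath cost at most $C/\sqrt\epsilon$, discounted to the start of that execution. The expected cost of failures therefore tends to zero. A success has switching and loss cost at most $\|V\|/\kappa$.

(c) *The cost.* Take any $x^\epsilon\in F$, and fix $m$ and $T$. The expected cost incurred after $\rho_m\wedge T$, or in an execution cut by $T$, is at most $C(\varrho^m+me^{-\beta T})+o(1)$.

Truncate the times at $T$. By Lemma 5.1, the expected holding cost on $[\rho_{n-1},\tau_n)$ is $E[\Phi(\rho_{n-1})-\Phi(\tau_n)]+o(1)$. For a completed success, $\kappa$ times the discounted cost is at most $\Phi(\tau_n)-\Phi(\rho_n)+O(\sqrt\epsilon)$. An execution cut by $T$, which has not failed, changes $\Phi$ by at most $Ce^{-\beta T}$. The probability of a failure among the first $m$ executions tends to zero. Adding, and using $\kappa<1$ and $\Phi\ge0$, we get
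$$\kappa V^\epsilon(\pi^\epsilon_\delta,x^\epsilon)\le V(x^\epsilon)+C(\varrho^m+me^{-\beta T})+o(1).$$
Let $\epsilon\to0$, then $T\to\infty$, and then $m\to\infty$. This gives (5.2) if $\eta$ was chosen so that $(1/\kappa-1)\|V\|\le\delta$. The remaining assertions follow from (5.1). Q.E.D.

**Remark.** In [3], all inputs of a full buffer must be closed. Imposing this requirement changes neither theorem, since it only reduces the class of policies and $\pi^\epsilon_\delta$ never fills a buffer.

## 6. The Rule Against Starvation

Call a burst *non-starving* if $v_j=u_j$ almost everywhere, for all $j$. Thus every processor which is on works at full speed.

The rule in [3, (A2.1)], that all links and processors feeding an empty station be on, permits only such bursts. Indeed, almost everywhere the speeds of the empty stations which are on solve $\mu_jv_j=f_j$. Under that rule the unique solution is $v_j=1$.

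Let $J$ be the set of processors which can be shut off. All links can be shut off. In this section, non-starving bursts use only these switches.

**Theorem 6.1.** *Fix $J$ and rates as in Section 3.*

(a) *Suppose that each $j\in J$ has only one input link. Then every non-starving burst can be replaced by a non-starving sweep which has the same end points and losses and uses no new switch.*

(b) *Suppose that some $j\in J$ has two or more input links. Then for each $N$ there are buffer sizes and a non-starving burst such that every non-starving burst with the same end points and losses shuts $j$ off at least $N$ times.*

**Proof.** (a) Put $t_j=I_j/\mu_j$ and $t_0=0$. Then $t_j$ is the total off time of processor $j$ in the given burst. Shut processor $j$ off for the last $t_j$ units of time. If $z_{ij}>0$, shut link $(i,j)$ off for the last $t_i+z_{ij}/\lambda_{ij}$ units. With $v=u$, this schedule has losses $z$ and idleness $I$, so it leads from $x$ to $y$.

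For $j\notin J$, the level $\xi_j$ is nonincreasing. For $j\in J$, $\dot\xi_j/\mu_j$ is the difference of the indicators of two final intervals, and so does not change sign. Each coordinate is thus monotone. The path stays in $G$ and solves (3.1).

(b) Let $e$ be an input link of $j$, so that $\lambda_e<\mu_j$. For $\Delta>0$ take
$$B_j=1,\quad x_j=\tfrac12;\qquad B_i=\Delta+2,\quad x_i=\Delta+1\quad(i\ne j);\qquad z_e=I_j=\Delta,\tag{6.1}$$
with the other components of $z$ and $I$ zero. Then $y_j=1/2$, and $y_i=x_i-\hat p_{ji}\Delta\ge1$ for $i\ne j$.

To realize this, keep $e$ off for the time $\Delta/\lambda_e$. Divide that time into short equal periods, and stop $j$ for the fraction $\lambda_e/\mu_j$ of each. Then $\xi_j$ stays close to $1/2$, and no buffer empties.

Any non-starving burst with the same $x,y,z$ has the same $I$, since $R$ is invertible. So it uses only the switches $e$ and $j$. In any non-starving burst which uses only these, $\dot\xi_j\ge\mu_j-\lambda_e$ while $j$ is off. Since $B_j=1$,
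$$\nu_j\ge(1-\lambda_e/\mu_j)\,I_j.\tag{6.2}$$
Now take $\Delta$ large. Q.E.D.

The network of [3] has $J=\{1\}$ and falls under (a). The example of Section 3, with processor 2 switchable, falls under (b).

We finish by showing that the rule matters for optimal controls. Let $V^{ns}$ be the optimal cost of the limit problem of Section 4 when only non-starving bursts are allowed.

**Theorem 6.2.** *Assume (A2.1) to (A2.4). Suppose that station $j$ feeds another station $l$, and let $N\geq1$.*

(a) *There are buffer sizes, costs with $h$ nondecreasing, a discount rate and $x\in G^\circ$ for which $V^{ns}(x)\ge NV(x)>0$.*

(b) *If $j\in J$ has two or more input links, such data can instead be chosen so that every non-starving policy with cost at most $V^{ns}(x)+0.05$ has, with probability at least $0.8$, a burst in which $j$ is shut off at least $N$ times.*

**Proof.** *The data.* Let $e$ be an input link of $j$. In (a) let $d=1$. In (b) choose $d$ with $(1-\lambda_e/\mu_j)(d-2)\ge N$. Use the $B,x,y$ given by (6.1), with $\Delta=d+3/\hat p_{jl}$. Put
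$$\ell=y_l+1=x_l-\hat p_{jl}d-2,\qquad h(\xi)=h_0\,(\xi_l-\ell)^+.$$
Let $k_e=1$ and $q_e=0.01/\Delta$. The other loss costs are $1$, and the other fixed costs are $Q=\max(1000,2N)$. The one exception is that, in (b), $k_j$ is so small that the shut-offs of $j$ in the burst constructed after (6.1) cost at most $0.01$ in total.

Consider the following continuation policy. Whenever $X_i$ reaches $B_i$, or reaches $\ell$ if $i=l$, lower it by $1/2$ by shutting one input link of $i$. This is non-starving and incurs no holding cost. Between two such actions at $i$, the process $W_i$ must rise by $1/2$ on some subinterval. So the expected cost is finite. From a point strictly below these levels, it tends to zero as $\beta\to\infty$. Choose $\beta$ so that it is at most $0.01$, both from $y$ and from the point $y^0$ obtained by replacing $y_j$ by $0$.

Let $\gamma=1/(2Q+2)$. Choose $t_1>0$ so that $e^{-\beta t_1}\ge0.99$ and the event $\Omega=\{\sup_{t\le t_1}|W(t)|\le\gamma\}$ has probability at least $0.99$. Finally, put $h_0=Q/t_1$.

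*A bound for all non-starving policies.* In (4.1), let $\sigma$ be the first time at which $Y_j+I_j\ge d$. Let $\Omega'$ be the part of $\Omega$ on which $\sigma\le t_1$ and no switch other than $e,j$ is used in $[0,t_1]$.

Work on $\Omega$, before $\sigma\wedge t_1$ and before any other switch is used. Until some buffer $i\neq j$ empties, all $Y_i$ with $i\neq j$ vanish, and (4.1) gives $X_i\ge x_i-\gamma-\hat p_{ji}d>0$. So none of them empties, and $X_l\ge\ell+1$. It follows that the realized cost on $\Omega\setminus\Omega'$ is at least $0.99Q$.

(a) The action with $z_e=\Delta+1/2$ and all other components zero takes $x$ to $y^0$. Hence $V(x)\le1.03$, by a policy which uses only links.

For a non-starving policy, consider $\Omega'$. If $j$ is shut off in $[0,t_1]$, the realized cost is at least $0.99Q$. If not, then $Y_j(\sigma)\ge1$. Between bursts, and before $\sigma$, $Y_j$ is a one-dimensional reflection term for $W_j$, so it grows by at most $2\gamma$. Thus $e$ is shut off at least $Q$ times, and the cost is again at least $0.99Q$. Therefore $V^{ns}(x)\ge0.98Q\ge NV(x)$. Also $V\ge k_*\phi>0$.

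(b) The burst constructed after (6.1), followed by the continuation policy, shows that $V^{ns}(x)\le1.03$. Take a policy with cost at most $1.08$. Then $P(\Omega')\ge0.99-1.08/990>0.98$.

On $\Omega'$, (4.1) and $X_j(\sigma)\le1$ give $Z_e(\sigma)\ge d-1$. So $e$ is shut off at least once in $[0,t_1]$. The expected number of these shut-offs is at most $1.08/0.99<1.1$. Hence there is exactly one on a subset of $\Omega'$ of probability at least $2(0.98)-1.1>0.8$. In the burst which contains it, $z_e\ge d-1$, and so $I_j\ge d-2$ because $B_j=1$. By (6.2), that burst has $\nu_j\ge N$. Q.E.D.
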